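# An Algorithm for Multiperiod Portfolio Optimization with Variable Transaction Costs: Near-Optimal Policies from Quasi-Polynomially Many Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract** An investor trades $n$ assets over $T$ periods. The data follow an arbitrary stochastic process that can be simulated from any history. The loss of a policy is its transaction costs plus the utility it gives up relative to frictionless rebalancing, and OPT is the least expected loss. We assume that the utility shortfall is convex and within a constant factor of a fixed quadratic form. We also assume that the costs are convex and within a constant factor of a fixed, separable, symmetric convex function of at most quadratic growth. Under linear equality constraints, we construct a randomized policy with expected loss at most $(1+\varepsilon)\mathrm{OPT}+\eta$. For fixed $\varepsilon$, it uses $T^{O(\log^2T\,\log(nTU_0/\eta))}$ simulated scenarios and exact solutions of deterministic convex programs, where $U_0$ bounds the root mean square of the loss under perfect foresight. This covers proportional costs. For costs that grow at least like a power $q>1$, such as pure $3/2$-power market impact, one can take $\eta=0$, and the count is $T^{O(\varepsilon^{-5})}$. Neither count involves the condition number of the covariance matrix or the dimension of the data process. Inequality constraints may be included, but are then met only approximately.

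**Keywords** Convex programming · Portfolio optimization · Variable transaction costs · Multistage stochastic programming

## 1 Introduction

When an investor's forecasts change, the gain from revising the portfolio must be weighed against the cost of trading. Best and Hlouskova [1] treat one such revision. They minimize a smooth convex function plus separable, piecewise convex transaction costs under linear constraints, and they note that the model can also be used over several periods. Solving it once per period need not be optimal, because the value of a trade depends on how the data will change afterwards. This paper asks how many deterministic problems of this kind suffice to trade almost optimally over time.

The multiperiod problem has been approached in several ways. Reference [2] solves it in closed form for quadratic costs. For proportional costs and several correlated assets, explicit solutions are generally unavailable even in the limit of small costs [3]. In [4, 5], heuristic policies are compared with dual bounds, one instance at a time. The standard bounds for sampled scenario trees are exponential in the number of periods [6], and the approximation scheme of [7] keeps that number fixed. The bounds for dual dynamic programming are exponential in the state dimension [8]. Nested simulation avoids both dependences in [9–11], but the errors there are additive, on a scale set by the ranges or Lipschitz constants of the data. Such errors can exceed the entire loss caused by small transaction costs. Online algorithms need no probabilistic model, but the ratios in [12, 13] grow polynomially with the dimension or the condition number. We know of no earlier scheme for general nonquadratic costs that attains a small relative error with work subexponential in both $n$ and $T$.

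Our model is as follows. Let $T\ge2$. A *scenario* is a random sequence $\omega=(\omega_1,\dots,\omega_T)$, and the *history* $\omega^t=(\omega_1,\dots,\omega_t)$ is known when the investor trades in period $t$. Given a history, a *simulator* draws a full scenario from its conditional distribution. No independence or Markov property is assumed. All spaces are standard Borel and all data are measurable.

Holdings are measured from the initial portfolio, so $x_0=0$. The budget constraint and any other linear equalities then define a subspace $V\subseteq\mathbb R^n$. A *trajectory* is an element $x=(x_1,\dots,x_T)$ of $V^T$, with trades $\Delta x_t=x_t-x_{t-1}$. Inequality constraints on holdings or trades define a nonempty closed convex set $\mathcal X\subseteq V^T$. If there are none, $\mathcal X=V^T$.

The history $\omega^t$ determines a utility function $-f_t$ and a transaction cost function $g_t$. Let $\xi_t$ minimize $f_t$ on $V$. The *loss* of a trajectory is

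$$J(x)=\sum_{t=1}^T\big[f_t(x_t)-f_t(\xi_t)+g_t(\Delta x_t)\big].\tag{1}$$

A *policy* chooses $x_t$ as a function of $\omega^t$, and it is *feasible* if $x\in\mathcal X$ almost surely. The problem is

$$\mathrm{OPT}=\inf\{\mathbb E J(x)\mid x\text{ is a feasible policy}\}.\tag{2}$$

This amounts to maximizing expected total utility net of costs. A *randomized policy* may also use independent random numbers. By convexity, this does not lower OPT.

Our main result, Theorem 3.2, is the approximation scheme for (2) stated in the abstract. It requires $\mathcal X=V^T$ and the comparability and growth conditions of Assumption 2.1. Theorem 3.1 allows a general $\mathcal X$ and bounds the violation of the constraints. As in [1], subproblems are solved exactly. We measure work by the number of subproblems and simulator calls.

The method has two parts. The first is a recursion that produces a holding and a trade for each period without looking ahead. It resembles progressive hedging [14], is evaluated by nested simulation as in [9–11], and uses Bregman proximal steps [15] with a potential similar to that of [16]. The trades it produces do not add up exactly to its holdings, and the discrepancy accumulates over time. The second part corrects the discrepancy at every time scale, by a causal form of wavelet shrinkage [17]. The correction magnifies errors by a factor of only $O(\log T)$, so a shallow recursion is enough.

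Section 2 gives a sufficient condition for near-optimality. Section 3 states the algorithm and proves the main results, and Sect. 4 contains concluding remarks.

## 2 Conditions for Near-Optimality

The main result of this section is Theorem 2.1. It shows that holdings and trades which are close to those of a good trajectory can be executed without foresight, at almost the same loss.

Fix a positive definite matrix $Q$ and write $\|v\|_Q^2=v'Qv$, where the prime is the transpose. The symbol $\|\cdot\|$ is the Euclidean norm. Absolute constants are written $C$, and constants depending only on $p$ are written $C_p$.

**Assumption 2.1** There are numbers $\beta\ge1$ and $q\in[1,2)$ and a function $\phi(u)=\sum_{i=1}^n\phi_i(u_i)$ such that the following hold in every period and scenario.

(i) $f_t$ is convex and $\|x-\xi_t\|_Q^2\le f_t(x)-f_t(\xi_t)\le\beta\|x-\xi_t\|_Q^2$ for $x\in V$.

(ii) $g_t$ is convex and $\phi\le g_t\le\beta\phi$.

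(iii) Each $\phi_i:\mathbb R\to[0,\infty)$ is even and convex, with $\phi_i(0)=0$. For $v>0$, the ratio $\phi_i(v)/v^2$ is nonincreasing and $\phi_i(v)/v^q$ is nondecreasing.

**Remark 2.1** (a) Part (i) holds for the mean-variance function $f_t(x)=x'Q_tx-\mu_t'x$, with arbitrary $\mu_t$, whenever $Q\preceq Q_t\preceq\beta Q$. This includes the tracking of an index. The matrix $Q$ may be arbitrarily ill conditioned.

(b) For $q=1$, the last condition of (iii) follows from convexity. Thus costs $c_i|v|+\kappa_i|v|^{3/2}$ with $c_i,\kappa_i\ge0$ are allowed. If all $c_i$ vanish, one may take $q=3/2$.

(c) Convex piecewise linear costs are allowed, with any number of pieces. The outer pieces must be unbounded, and the absolute slopes of each asset must be positive and within a factor $\beta$ of one another.

For $z,d\in V^T$, with $z_0=0$, define

$$G(z,d)=\sum_{t=1}^T\big[\|z_t-d_t\|_Q^2+\phi(\Delta z_t)\big].$$

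Assumption 2.1 gives the following inequalities, each of which holds period by period:

$$G(x,\xi)\le J(x)\le\beta G(x,\xi),\tag{3a}$$

$$G(\lambda z,\lambda d)\le\lambda^2G(z,d),\qquad|\lambda|\ge1,\tag{3b}$$

$$G(z\pm\tilde z,d\pm\tilde d)\le2G(z,d)+2G(\tilde z,\tilde d).\tag{3c}$$

The next three lemmas construct the correction rule. The first is a classical interpolation argument (cf. [18, Sect. 5.4]).

**Lemma 2.1** *Let a linear map send finite families $(v_k)$ of Euclidean vectors to finite families $(w_l)$. Suppose that $\sum_l\|w_l\|^p\le M\sum_k\|v_k\|^p$ always holds for $p=q$ and $p=2$. Then, for every $i$,*

$$\sum_l\phi_i(\|w_l\|)\le8M\sum_k\phi_i(\|v_k\|).$$

*Proof* For $v>0$, write $\phi_i(v)=v^q\chi(v^{2-q})$. Then $\chi(s)$ is nondecreasing and $\chi(s)/s$ is nonincreasing. Hence

$$\tilde\chi(s)=\inf_{a>0}\chi(a)(1+s/a)$$

satisfies $\chi\le\tilde\chi\le2\chi$. The function $\tilde\chi$ is nonnegative, nondecreasing and concave. It therefore equals $\alpha+\gamma s+\int\min\{s,a\}\,d\nu(a)$ for some $\alpha,\gamma\ge0$ and a nonnegative measure $\nu$.

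It suffices to prove the inequality, with constant $4M$, for $v^q$, for $v^2$ and for $\pi_a(v)=\min\{v^2,av^q\}$. The first two cases are the hypothesis. For the third, split the input into the vectors with $\|v_k\|^2\le a\|v_k\|^q$ and the remaining vectors. Let $w^{(1)}$ and $w^{(2)}$ be the images of these two parts. Then

$$\pi_a(\|w_l\|)\le4\|w^{(1)}_l\|^2+4a\|w^{(2)}_l\|^q.$$

Sum over $l$ and apply the hypothesis to each part. □

We now regard $\Delta$ as a lower triangular $(T,T)$ matrix acting on the time index. Let $m=\lceil\log_2T\rceil$ and $\tau_j=2^j$.

We use the Marcinkiewicz multiplier theorem for the integers [19, Chap. 8] in the following form. Suppose that $\mu$ is continuously differentiable for $0<|\alpha|\le\pi$ and that $|\mu|+|\alpha\,d\mu/d\alpha|\le1$ there. Then the convolution with Fourier multiplier $\mu$ has norm at most $C_p$ on $\ell^p(\mathbb Z)$, for $1<p<\infty$.

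**Lemma 2.2** *There are lower triangular matrices $E_j,F_j$, $j=0,\dots,m$, that commute with $\Delta$ and satisfy $\sum_jF_jE_j=I$, with the following property. Let $(H_j)$ be any of the four families*

$$(E_j),\qquad(F_j),\qquad(\tau_j\Delta E_j),\qquad((\tau_j\Delta)^{-1}F_j).$$

*Then each $H_j$ has norm at most $C$ on $\ell^1$. Moreover, for $1<p<\infty$ and real sequences $v,w^0,\dots,w^m$,*

$$\sum_t\Big(\sum_j(H_jv)_t^2\Big)^{p/2}\le C_p\sum_t|v_t|^p,\tag{4a}$$

$$\sum_t\Big|\sum_j(H_jw^j)_t\Big|^p\le C_p\sum_t\Big(\sum_j(w^j_t)^2\Big)^{p/2}.\tag{4b}$$

*Proof* Consider the rational functions

$$\rho(\zeta)=\frac{1+5\zeta+10\zeta^2}{(1+\zeta)^5},\qquad e(\zeta)=\frac{\zeta}{(1+\zeta)^3},\qquad\bar e(\zeta)=\frac{\rho(\zeta)-\rho(2\zeta)}{e(\zeta)}.$$

We have $\rho(\zeta)=1+O(\zeta^3)$ at zero and $\rho(\zeta)=O(\zeta^{-3})$ at infinity. Hence $e$, $\bar e$, $\zeta e$ and $\bar e/\zeta$ all vanish at zero and at infinity. Define

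$$\begin{aligned}
E_0&=I,&F_0&=I-\rho(2\Delta),\\
E_j&=e(\tau_j\Delta),&F_j&=\bar e(\tau_j\Delta),\qquad0<j<m,\\
E_m&=(I+\tau_m\Delta)^{-1},\quad&F_m&=(I+\tau_m\Delta)\rho(\tau_m\Delta).
\end{aligned}$$

The sum $\sum_jF_jE_j$ telescopes to $I$.

For $\tau>0$, the matrix $(I+\tau\Delta)^{-1}$ is a truncated convolution with the weights $\tau^s/(1+\tau)^{s+1}$, $s\ge0$, which sum to one. Let $r$ be a rational function that is bounded at infinity and has poles only at $-1$ and $-1/2$. By partial fractions, $r(\tau\Delta)$ is a truncated convolution whose absolute weights have a sum bounded independently of $\tau$.

This covers every $H_j$ except $\Delta E_0=\Delta$ and $(\tau_m\Delta)^{-1}F_m$. These two also have bounded absolute weight sums, since those of $\Delta$ and $\Delta^{-1}$ are $2$ and $T\le\tau_m$. Thus every $H_j$ has norm at most $C$ on every $\ell^p$. In particular, the indices $j=0,m$ can be omitted when proving (4).

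For $0<j<m$, we have $H_j=r(\tau_j\Delta)$, where $r$ is one of $e$, $\bar e$, $\zeta e$, $\bar e/\zeta$. On the half-plane $\operatorname{Re}\zeta\ge0$,

$$|r(\zeta)|+|\zeta\,dr/d\zeta|\le C\min\{|\zeta|,|\zeta|^{-1}\}.$$

The multiplier of $H_j$ is $r(\tau_j(1-\mathrm e^{-\mathrm i\alpha}))$, and $|\alpha|\le(\pi/2)|1-\mathrm e^{-\mathrm i\alpha}|$. Summing geometric series shows that the multiplier of $\sum_j\pm H_j$ satisfies $|\mu|+|\alpha\,d\mu/d\alpha|\le C$, for every choice of signs. Apply the multiplier theorem and average over independent random signs. Khintchine's inequality then gives (4a).

The same argument applies to the transposes of the $H_j$, with the exponent conjugate to $p$. This gives (4b) by duality. □

**Lemma 2.3** *There is a map $\mathcal T:V^T\to V^T$ such that $\mathcal T(d)_t$ depends only on $d_1,\dots,d_t$ and*

$$G(\mathcal T(d),d)\le\Gamma\,G(v,d)\quad\text{for all }v,d\in V^T.\tag{5}$$

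*Here $\Gamma\ge1$, with $\Gamma=C\log_2T$ if $q=1$ and $\Gamma=C_q$ if $q>1$.*

*Proof* For $u^0,\dots,u^m\in V$, let

$$\Phi(u^0,\dots,u^m)=\begin{cases}\sum_j\phi(u^j),&q=1,\\[2pt]\sum_i\phi_i\big(\|(u_i^0,\dots,u_i^m)\|\big),&q>1.\end{cases}$$

In period $t$, let $(u_t^0,\dots,u_t^m)$ be the unique solution of

$$\min\Big\{\sum_j\tau_j^2\|u^j-(E_j\Delta d)_t\|_Q^2+\Phi(u^0,\dots,u^m)\ \Big|\ u^0,\dots,u^m\in V\Big\}.\tag{6}$$

Set $\mathcal T(d)=\Delta^{-1}\sum_jF_ju^j$. All the matrices are lower triangular, so no future value of $d$ is used.

Put $\Gamma_1=C(m+1)$ if $q=1$, and $\Gamma_1=C_q$ otherwise. For every $w\in V^T$,

$$\sum_t\Phi\big((E_0w)_t,\dots,(E_mw)_t\big)\le\Gamma_1\sum_t\phi(w_t),\tag{7a}$$

and

$$\sum_t\phi\Big(\sum_j(F_ju^j)_t\Big)\le C_q\sum_t\Phi(u_t^0,\dots,u_t^m).\tag{7b}$$

Both inequalities follow from Lemma 2.1, applied to each asset. For $q=1$, regard the entries indexed by $(j,t)$ as separate scalars, and use the $\ell^1$ bounds together with (4) for $p=2$. For $q>1$, group the entries with the same $t$ into a vector, and use (4) for $p=q$ and $p=2$.

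Now compare the solution of (6) with the candidate $u^j=(E_j\Delta v)_t$, and sum over $t$. Apply (4a), with $p=2$ and $H_j=\tau_j\Delta E_j$, to the coordinates of $Q^{1/2}(v-d)$. Together with (7a), this gives

$$\sum_{j,t}\tau_j^2\|u_t^j-(E_j\Delta d)_t\|_Q^2+\sum_t\Phi(u_t^0,\dots,u_t^m)\le(C+\Gamma_1)G(v,d).\tag{8}$$

Since $\sum_jF_jE_j=I$,

$$\mathcal T(d)-d=\sum_j(\tau_j\Delta)^{-1}F_j\big[\tau_j(u^j-E_j\Delta d)\big].$$

By (4b) with $p=2$, the quadratic part of $G(\mathcal T(d),d)$ is at most $C$ times the first sum in (8). By (7b), its cost part is at most $C_q$ times the second sum. This proves (5). □

For $q=1$, problem (6) separates into $m+1$ single-period mean-variance problems with transaction costs.

We next define the quantities that the algorithm will compute. Fix a parameter $\sigma$, with $\sigma>0$ if $q=1$ and $\sigma=0$ if $q>1$. If $\phi_i$ vanishes identically, put $\psi_i=0$. Otherwise, let $s_i\ge0$ satisfy $\phi_i(s_i)=\sigma$, and define

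$$\psi_i(v)=\int_0^{|v|}(|v|-s)\,\frac{\phi_i(\max\{s,s_i\})}{\max\{s,s_i\}^2}\,ds.$$

The fraction is nonincreasing in $s$ and integrable at zero. Thus $\psi_i$ is convex and continuously differentiable, and both it and its derivative vanish at zero. Its Bregman distance is

$$D_i(u,a)=\psi_i(u)-\psi_i(a)-\frac{d\psi_i}{dv}(a)\,(u-a).$$

**Definition 2.1** *A reference is a pair $r=(h,a)\in V^T\times V^T$ of proposed holdings and proposed trades. It need not satisfy $a=\Delta h$. The distance of a trajectory $y$ from $r$ is*

$$D(y,r)=\sum_{t=1}^T\Big[\|y_t-h_t\|_Q^2+\sum_{i=1}^nD_i\big((\Delta y_t)_i,(a_t)_i\big)\Big].$$

*The execution of $r$ is the trajectory*

$$x=\bar a+\mathcal T(h-\bar a),\qquad\text{where }\bar a_t=a_1+\dots+a_t.\tag{9}$$

The holding $x_t$ in (9) depends only on the first $t$ periods of $r$.

**Lemma 2.4** *For all real $u,a$ and $0<\delta\le1/4$,*

$$\phi_i(u-a)\le4\delta\big[\phi_i(u)+\sigma+\delta^{-2}D_i(u,a)\big].\tag{10}$$

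*Furthermore, with $\ln^+=\max\{\ln,0\}$,*

$$\psi_i(u)\le\begin{cases}\phi_i(u)\big[1+\ln^+(\phi_i(u)/\sigma)\big],&q=1,\\[2pt]\phi_i(u)/(q-1),&q>1.\end{cases}\tag{11}$$

*Proof* We may assume that $\phi_i$ does not vanish identically. For (10), let $z=|u-a|>0$ and $M=\max\{|u|,|a|,s_i\}$. Almost everywhere between $a$ and $u$, the second derivative of $\psi_i$ is at least $\phi_i(M)/M^2$. Hence $2D_i(u,a)\ge(z/M)^2\phi_i(M)$. Since $z\le2M$,

$$\phi_i(z)\le\frac z{2M}\phi_i(2M)\le\frac{2z}M\phi_i(M)\le\delta\phi_i(M)+\frac2\delta D_i(u,a).$$

Also,

$$\phi_i(M)\le\sigma+\phi_i(|u|+z)\le\sigma+2\phi_i(u)+2\phi_i(z).$$

Substituting this bound and using $2\delta\le1/2$ gives (10).

For (11), take $u>0$. If $q>1$, then $\phi_i(s)\le(s/u)^q\phi_i(u)$ for $s\le u$, so

$$\psi_i(u)\le u\int_0^u\frac{\phi_i(s)}{s^2}\,ds\le\frac{\phi_i(u)}{q-1}.$$

Let $q=1$. If $u\le s_i$, then $\psi_i(u)=u^2\phi_i(s_i)/(2s_i^2)\le\phi_i(u)$. If $u>s_i$, the monotonicity of $\phi_i(s)/s$ gives

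$$\psi_i(u)\le u\Big[\frac{\phi_i(s_i)}{s_i}+\int_{s_i}^u\frac{\phi_i(s)}{s^2}\,ds\Big]\le\phi_i(u)\Big[1+\ln\frac u{s_i}\Big].$$

It also gives $u/s_i\le\phi_i(u)/\sigma$, which completes the proof. □

Given $0<\varepsilon\le1$, set

$$\theta=\frac{\varepsilon}{16\beta},\qquad\delta=\frac{\theta^2}{16\Gamma},\qquad R=\delta^{-2}=2^{24}\beta^4\Gamma^2\varepsilon^{-4}.\tag{12}$$

**Theorem 2.1** *Let Assumption 2.1 hold and fix a scenario. Let $x$ be the execution of a reference $r$, let $y$ be any trajectory, and put*

$$W=J(y)+R\,D(y,r)+nT\sigma.$$

*Then $J(x)\le(1+\varepsilon/4)W$ and $G(x-y,0)\le\theta^2W$.*

*Proof* Let $d=h-\bar a$. By (10) and (3a),

$$G(y-\bar a,d)=\sum_t\big[\|y_t-h_t\|_Q^2+\phi(\Delta y_t-a_t)\big]\le4\delta W.$$

Since $x-y=\mathcal T(d)-(y-\bar a)$, inequalities (3c) and (5) give

$$G(x-y,0)\le2(\Gamma+1)\,G(y-\bar a,d)\le16\Gamma\delta W=\theta^2W.$$

Let $w=y+(x-y)/\theta$. By (3),

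$$J(w)\le2\beta G(y,\xi)+2\beta\theta^{-2}G(x-y,0)\le4\beta W.$$

Finally, $x=(1-\theta)y+\theta w$ and $J$ is convex. Hence $J(x)\le(1+4\beta\theta)W=(1+\varepsilon/4)W$. □

The trajectory $y$ in Theorem 2.1 may depend on the whole scenario. The best choice is the solution of the deterministic subproblem

$$(\mathrm{SUB}(\omega,r))\qquad\min\{J(y)+R\,D(y,r)\mid y\in\mathcal X\}.$$

Its objective is strongly convex, so the solution exists and is unique. Suppose that the $f_t$ are smooth, the $g_t$ are separable and $\mathcal X$ is polyhedral. Written in the $nT$ trades, the subproblem then has the structure studied in [1]: a smooth convex function plus separable convex costs, under linear constraints.

The last lemma of this section is the three-point inequality of [15].

**Lemma 2.5** *If $y$ solves $\mathrm{SUB}(\omega,r)$, then every $x\in\mathcal X$ satisfies*

$$J(y)+R\,D(y,r)+R\,D\big(x,(y,\Delta y)\big)\le J(x)+R\,D(x,r).\tag{13}$$

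*Proof* Let $\gamma$ be the gradient of $D(\cdot,r)$ at $y$. The definition of $D$ gives

$$D(x,r)=D(y,r)+\gamma'(x-y)+D\big(x,(y,\Delta y)\big).$$

The optimality of $y$ and the convexity of $J$ give $J(x)-J(y)+R\gamma'(x-y)\ge0$. These two relations imply (13). □

## 3 Detailed Formulation of the Algorithm

By Theorem 2.1, it is enough to generate a reference, without looking ahead, for which the expected optimal value of SUB is almost OPT or smaller. We start from the frictionless holdings and zero trades, and improve the reference recursively.

To obtain the improved reference for period $t$, we simulate one continuation of the current history. We solve SUB along this scenario, using references of the preceding depth, and keep only the holding and the trade of period $t$.

**Procedure** $\mathrm{REF}(k,t,\omega^t)$

Step R1. If $k=0$, return $(\xi_t,0)$.

Step R2. Draw a scenario $\tilde\omega$ conditionally on the history $\omega^t$.

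Step R3. For $s=1,\dots,T$, compute $r_s=\mathrm{REF}(k-1,s,\tilde\omega^s)$, using fresh random numbers in each call.

Step R4. Solve $\mathrm{SUB}(\tilde\omega,r)$ to obtain $y$, and return $(y_t,\Delta y_t)$.

**Algorithm**

Step 0. Initialization. The input is $\varepsilon\in(0,1]$ and, if $q=1$, numbers $0<\eta\le U$.

Step 0a. If $q=1$, set $\sigma=\eta/(4nT)$ and $\Lambda=1+\ln(4nTU^2/\eta^2)$.

Step 0b. If $q>1$, set $\eta=\sigma=0$ and $\Lambda=1/(q-1)$.

Step 0c. Take $R$ from (12) and set $N=\lceil4R\Lambda/\varepsilon\rceil$. Draw $k$ uniformly from $\{0,\dots,N-1\}$, and set $t=1$.

Step 1. Reference. Observe $\omega^t$ and compute $(h_t,a_t)=\mathrm{REF}(k,t,\omega^t)$.

Step 2. Execution. Solve (6) with $d=h-\bar a$, and move to the holdings $x_t$ given by (9). If $t=T$, stop. Otherwise, increase $t$ by one and return to Step 1.

The algorithm defines a randomized policy, because Steps 1 and 2 use only the observed history and simulated continuations.

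**Theorem 3.1** *Let Assumption 2.1 hold, and let $x^*$ be any feasible policy with $J^*=\mathbb EJ(x^*)<\infty$. If $q=1$, assume also that $\mathbb E[J(x^*)^2]\le U^2$. Then the output $x$ of the algorithm lies in $V^T$ and satisfies*

$$\mathbb EJ(x)\le(1+\varepsilon)J^*+\eta,\tag{14a}$$

$$\mathbb E\min_{y\in\mathcal X}G(x-y,0)\le\varepsilon J^*+\eta.\tag{14b}$$

*The algorithm uses at most $T^N$ simulator calls, $T^N$ solutions of* SUB*, $T^N$ evaluations of a frictionless optimum, and $T$ solutions of* (6)*. Here*

$$N\le\begin{cases}C\beta^4\varepsilon^{-5}\log^2T\,\log(nTU/\eta),&q=1,\\[2pt]C_q\beta^4\varepsilon^{-5},&q>1.\end{cases}$$

*Proof* Let $\omega$ be a random scenario. For each $k\ge0$, let $r^k$ be the reference with $r_t^k=\mathrm{REF}(k,t,\omega^t)$, computed by independent calls. Let $y^{k+1}$ solve $\mathrm{SUB}(\omega,r^k)$. The trajectory $y^{k+1}$ depends on the whole scenario and is used only in the analysis. Define

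$$d_k=\mathbb E\,D(x^*,r^k).$$

The main observation is that

$$d_{k+1}=\mathbb E\,D\big(x^*,(y^{k+1},\Delta y^{k+1})\big).\tag{15}$$

To see this, fix $t$. The scenario $\tilde\omega$ drawn by $\mathrm{REF}(k+1,t,\omega^t)$ has the same distribution as $\omega$, and $\tilde\omega^t=\omega^t$. Steps R3 and R4 apply to $\tilde\omega$ exactly the construction that produces $y^{k+1}$ from $\omega$. Consequently,

$$\big(\omega^t,\;r_t^{k+1}\big)\qquad\text{and}\qquad\big(\omega^t,\;(y_t^{k+1},\Delta y_t^{k+1})\big)$$

have the same distribution. The pair $(x_t^*,\Delta x_t^*)$ is a function of $\omega^t$. Hence the period-$t$ terms on the two sides of (15) have equal expectations, and summing over $t$ proves (15).

Apply (13) with $x=x^*$ and $r=r^k$, and take expectations. By (15),

$$\mathbb E\big[J(y^{k+1})+R\,D(y^{k+1},r^k)\big]+Rd_{k+1}\le J^*+Rd_k.\tag{16}$$

We next show that

$$d_0\le\Lambda J^*+\eta.\tag{17}$$

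Since $r^0=(\xi,0)$,

$$d_0=\mathbb E\sum_t\Big[\|x_t^*-\xi_t\|_Q^2+\sum_i\psi_i\big((\Delta x_t^*)_i\big)\Big].$$

For $q>1$, inequality (17) follows at once from (11). For $q=1$, put $M=U^2/\eta\ge\sigma$. Then $\ln^+(s/\sigma)\le\ln(M/\sigma)+s/M$ for $s\ge0$. By (11), it follows that $\psi_i\le\Lambda\phi_i+\phi_i^2/M$. Therefore

$$d_0\le\Lambda J^*+\mathbb E[J(x^*)^2]/M\le\Lambda J^*+\eta.$$

All terms in (16) are nonnegative, so they are finite by induction. Let

$$W_k=J(y^{k+1})+R\,D(y^{k+1},r^k)+nT\sigma.$$

Sum (16) over $k=0,\dots,N-1$. Using (17), $R/N\le\varepsilon/(4\Lambda)$ and $nT\sigma=\eta/4$, we obtain

$$\frac1N\sum_{k=0}^{N-1}\mathbb EW_k\le J^*+\frac{Rd_0}N+nT\sigma\le\Big(1+\frac\varepsilon4\Big)J^*+\frac\eta2.\tag{18}$$

Given $k$, the output of the algorithm is the execution of $r^k$. Theorem 2.1, with $y=y^{k+1}\in\mathcal X$, gives

$$J(x)\le(1+\varepsilon/4)W_k,\qquad G(x-y^{k+1},0)\le\theta^2W_k.$$

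Averaging over $k$ and using (18) proves (14).

There are $T+\dots+T^k\le T^N$ calls of REF with positive depth. Each uses one simulation and one solution of SUB. There are $T^{k+1}\le T^N$ calls with depth zero. The bound on $N$ follows from (12) and Lemma 2.3. □

When $\mathcal X=V^T$, the output is feasible. For $q=1$, it remains to replace the moment condition on $x^*$ by a condition on the data. Let

$$J_{\rm pf}=\min\{J(y)\mid y\in V^T\}$$

be the loss under perfect foresight. The next lemma shows that a policy whose loss becomes very large can retrace its steps at little extra expected cost.

**Lemma 3.1** *Let Assumption 2.1 hold with $\mathcal X=V^T$. Suppose that $\mathbb E[J_{\rm pf}^2]\le U_0^2$, $0<\eta\le U_0$ and $0<\varepsilon\le1$. Put*

$$B=\Gamma U_0,\qquad L=\lceil12\beta/\varepsilon\rceil,\qquad M_0=288\beta^3B^3/\eta^2,\qquad U=14\beta\,2^LM_0.$$

*Then some policy $\tilde x$ satisfies $\mathbb EJ(\tilde x)\le(1+\varepsilon)\mathrm{OPT}+\eta$ and $\mathbb E[J(\tilde x)^2]\le U^2$.*

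*Proof* The trajectory $x^\circ=\mathcal T(\xi)$ is a policy. By (5) and (3a), the quantity $Y=G(x^\circ,\xi)$ is at most $\Gamma J_{\rm pf}$. Hence $\mathbb EY^2\le B^2$ and $\mathrm{OPT}\le\beta B$. Choose a policy $x^*$ with

$$J^*=\mathbb EJ(x^*)\le\mathrm{OPT}+\eta/4\le2\beta B,$$

and let $S_t$ be its loss in the first $t$ periods.

For $M>0$, let $\tau$ be the first period with $S_\tau>M$, and set $\tau=\infty$ if there is none. Define $z_t=0$ for $t\le0$, and

$$z_t=\begin{cases}x_t^*-x_t^\circ,&1\le t<\tau,\\ z_{2\tau-2-t},&t\ge\tau.\end{cases}$$

Since $S_t$ is determined by $\omega^t$, the trajectory $x^M=x^\circ+z$ is a policy. It agrees with $x^*$ before $\tau$.

By (3), the periods before $\tau$ contribute at most $2M+2Y$ to $G(z,0)$. The later periods retrace the same path, and $\phi$ is even, so they contribute no more than that. By (3) again, the loss of $x^M$ from period $\tau$ onwards is at most $\beta[2Y+2(2M+2Y)]$. Thus

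$$J(x^M)\le\min\{S_T,M\}+6\beta(M+Y)\,\mathbf 1_{\{S_T>M\}}.\tag{19}$$

Consider the levels $M_l=2^lM_0$, $l=1,\dots,L$. They satisfy $\sum_lM_l\mathbf 1_{\{S_T>M_l\}}\le2S_T$. Hence one of them, which we call $M$, has

$$6\beta M\,\mathbb P(S_T>M)\le12\beta J^*/L\le\varepsilon J^*.$$

By the Cauchy–Schwarz and Markov inequalities,

$$6\beta\,\mathbb E\big[Y\mathbf 1_{\{S_T>M\}}\big]\le6\beta B\sqrt{2\beta B/M_0}=\eta/2.$$

Taking expectations in (19) gives

$$\mathbb EJ(x^M)\le(1+\varepsilon)J^*+\eta/2\le(1+\varepsilon)\mathrm{OPT}+\eta.$$

Inequality (19) also gives $J(x^M)\le7\beta(M+Y)$. The root mean square of the right-hand side is at most $7\beta(M+B)\le U$. Take $\tilde x=x^M$. □

We can now state the approximation scheme.

**Theorem 3.2** *Let Assumption 2.1 hold, let $\mathcal X=V^T$, and let $0<\varepsilon\le1$. In each of the following cases, the algorithm gives a feasible randomized policy $x$. It uses $O(T^N)$ simulator calls and exact solutions of deterministic convex programs with at most $nT$ variables.*

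(i) *If $q>1$, then*

$$\mathbb EJ(x)\le(1+\varepsilon)\mathrm{OPT},\qquad N\le C_q\beta^4\varepsilon^{-5}.$$

(ii) *If $q=1$, and numbers $0<\eta\le U_0$ with $\mathbb E[J_{\rm pf}^2]\le U_0^2$ are given, then the inputs can be chosen so that*

$$\mathbb EJ(x)\le(1+\varepsilon)\mathrm{OPT}+\eta,\qquad N\le C\beta^5\varepsilon^{-6}\log^2T\,\log(nTU_0/\eta).$$

*Proof* For (i), take the infimum over $x^*$ in (14a), where $\eta=0$.

For (ii), apply Lemma 3.1 with $\varepsilon/3$ and $\eta/3$ to obtain $\tilde x$ and $U$. Run the algorithm with the inputs $\varepsilon/3$, $\eta/3$ and $U$. Theorem 3.1, with $x^*=\tilde x$, gives

$$\mathbb EJ(x)\le\Big(1+\frac\varepsilon3\Big)\Big[\Big(1+\frac\varepsilon3\Big)\mathrm{OPT}+\frac\eta3\Big]+\frac\eta3\le(1+\varepsilon)\mathrm{OPT}+\eta.$$

The bound on $N$ follows from $\log(U/\eta)\le C[\beta/\varepsilon+\log(TU_0/\eta)]$. Finally, SUB has $nT$ variables and (6) has $n(m+1)\le nT$. □

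**Remark 3.1** Since $\mathbb EJ_{\rm pf}\le\mathrm{OPT}$, any positive $\eta\le\varepsilon\,\mathbb EJ_{\rm pf}$ gives the purely relative guarantee $(1+2\varepsilon)\mathrm{OPT}$ in (ii). If $U_0$ and $\eta$ can be chosen with $U_0/\eta$ polynomial in $nT$, the number of scenarios is $\exp(O(\log^4(nT)))$ for fixed $\varepsilon$ and $\beta$.

## 4 Conclusions

We have reduced stochastic multiperiod portfolio optimization with variable transaction costs to deterministic convex programs. Under Assumption 2.1 and equality constraints, the optimal expected loss can be approached to any fixed relative accuracy. For costs that grow at least like a power $q>1$, the number of programs is polynomial in the horizon and independent of the number of assets. For costs with a bid–ask spread, it is quasi-polynomial, given a second-moment bound and an additive tolerance that enters the exponent logarithmically.

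The exponents are large, so these results concern the complexity of the problem and do not yet give a practical method. The objective is a sum of per-period utilities; power utility of terminal wealth is not covered. We have not analyzed inexact solutions of the subproblems. It remains open whether polynomially many scenarios suffice for proportional costs, and for which inequality constraints the approximate feasibility in (14b) can be made exact.
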